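# THE VALUE OF META-ADAPTATION: AN EXACT EXCHANGE RATE BETWEEN ADAPTATION AND DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Meta-adaptation reweights a hyper-prior by the training error that each prior yields on a new task. We ask how much this step can gain when the hyper-prior is already the best possible one, and give an asymptotically exact answer for $k$-way classification with Gibbs base learners. Suppose that $n$ examples suffice for an unrestricted learner to solve a task, that $m$ examples are available, and that adaptation uses inverse temperature $\gamma$. The worst-case transfer error of the best hyper-prior is then the lower root $w$ of $\mathrm{kl}(n/m\,\|\,w)=(1-1/k)\gamma/m$, capped at chance level. Adaptation thus multiplies the effective sample size by a factor exponential in $\gamma/n$, whatever the size of the input space. Adapting by the marginal likelihood gives no such gain. The lower bound rests on a sharp, temperature-free inequality for the number of training examples that a Gibbs learner can memorize.

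## 1 INTRODUCTION

A few-shot learner relies on experience with earlier tasks. In the PAC-Bayes approach to meta-learning, this experience is stored in a distribution over priors. A prior is drawn from it, and a base learner combines that prior with the examples of the new task (Pentina & Lampert, 2014; Amit & Meir, 2018; Rothfuss et al., 2021). Friedman & Meir (2023) use these examples twice: first to adapt the distribution over priors, and then to run the base learner. They bound the generalization error of this procedure, called meta-adaptation, and report improved accuracy with no additional data.

One explanation for such an improvement is that meta-training was imperfect and adaptation repairs it. To see whether there is another, consider a vision system whose designer knows the task environment exactly and may install any hyper-prior. Does adaptation still help? For hierarchical Bayesian inference it does not, since updating both levels is the same as updating one averaged prior. Meta-adaptation uses different weights, and this argument does not apply to it.

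Existing analyses of data-dependent Gibbs priors bound the gap between training and test error (Dziugaite & Roy, 2018; Rivasplata et al., 2020; Maurer, 2024). They do not determine the smallest test error that a choice of hyper-prior can achieve. Limitations of whole families of learning rules are known for proper learning (Daniely & Shalev-Shwartz, 2014) and empirical risk minimization (Alon et al., 2021), but we know of no corresponding result for meta-adaptation.

In this work we determine the worst-case error of the best hyper-prior as a function of the amount of adaptation, including the leading constant. We prove a memorization inequality that limits every hyper-prior, and construct hyper-priors that reach this limit. We also show that the gain comes from the particular weights used by Friedman & Meir (2023).

## 2 BACKGROUND

### 2.1 GIBBS LEARNERS AND META-ADAPTATION

Let $\mathcal X$ be a finite input space, $\mathcal Y$ a set of $k\ge2$ labels, and $\mathcal Z=\mathcal X\times\mathcal Y$. We take $\mathcal H=\mathcal Y^{\mathcal X}$ with the zero-one loss $\ell$, and write $c\triangleq1-1/k$ for the error of random guessing. A task is a distribution $\mathcal D$ on $\mathcal Z$, and an environment is a distribution $\tau$ over tasks. The expected and empirical errors are $\mathcal L(h,\mathcal D)$ and $\hat{\mathcal L}(h,S)$. Both extend to distributions over $\mathcal H$ by averaging.

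For a prior $P$, a hyper-prior $\mathcal Q$ and $\beta,\gamma\in[0,\infty)$, the Gibbs base learner and the adapted hyper-posterior of Friedman & Meir (2023) are

$$Q^\beta(P,S)(h)\propto P(h)e^{-\beta\hat{\mathcal L}(h,S)}\;;\qquad \mathcal Q^\gamma_S(dP)\propto\mathcal Q(dP)\,e^{-\gamma\hat{\mathcal L}(Q^\beta(P,S),S)}.\tag{1}$$

The case $\gamma=0$ is standard meta-testing. Since $D_{KL}(\mathcal Q_S^\gamma\|\mathcal Q)\le\gamma$, we may regard $\gamma$ as a budget for adaptation. The best transfer error available with this budget is

$$R_{m,\gamma}(\tau)\triangleq\inf_{\mathcal Q,\beta}\ \mathbb E_{\mathcal D\sim\tau}\,\mathbb E_{S\sim\mathcal D^m}\,\mathbb E_{P\sim\mathcal Q^\gamma_S}\,\mathcal L(Q^\beta(P,S),\mathcal D).$$

Let $R_n^*(\tau)$ be the smallest transfer error of any learner with $n$ examples. It is non-increasing in $n$, and is attained by a deterministic Bayes rule $A$ that ignores the order of the examples. Finally, let $\kappa(\tau)$ be the probability that two independent examples from one random task have the same input.

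### 2.2 TWO STANDARD TOOLS

We write $\mathrm{kl}$ for the binary KL-divergence.

**Lemma 2.1.** (Binomial tails; see Cover & Thomas (2006)) For an integer $j\le m$ and $0<v\le j/m$,

$$\frac{e^{-m\,\mathrm{kl}(j/m\|v)}}{m+1}\le\Pr[\mathrm{Bin}(m,v)\ge j]\le e^{-m\,\mathrm{kl}(j/m\|v)}.$$

**Lemma 2.2.** (Exponential race, or Gumbel-max trick; see Maddison et al. (2014)) Let $\mathsf E_i$ be finitely many independent standard exponential variables, and let $b_i>0$. Then $\min_i\mathsf E_i/b_i$ is exponential with rate $\sum_ib_i$, and the minimizer equals $i$ with probability proportional to $b_i$.

## 3 THE VALUE OF META-ADAPTATION

In this section we state the exchange rate and explain its two directions. Full proofs are in the appendix.

### 3.1 THE EXCHANGE RATE

We consider environments in which inputs essentially never repeat, as with images, and in which $n$ examples suffice to reach error $r$.

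**Definition 3.1.** For $r\in[0,c)$, the worst-case error of meta-adaptation is

$$W_r(n,m,\gamma)\triangleq\lim_{\delta\downarrow0}\ \sup\{R_{m,\gamma}(\tau):\ \kappa(\tau)\le\delta,\ R_n^*(\tau)\le r+\delta\},$$

where the supremum ranges over all finite input spaces and all environments on them.

**Theorem 3.1.** (Exchange rate) Fix $k\ge2$ and $r\in[0,c)$. Let $m\to\infty$ with $n/\log m\to\infty$, $n/m\to\alpha\in[0,1)$ and $\gamma=O(n)$. Let $w\in(0,n/m]$ solve

$$\mathrm{kl}\Big(\frac nm\,\Big\|\,w\Big)=\frac{c\gamma}{m}.\tag{2}$$

Then

$$W_r(n,m,\gamma)=r+(1+o(1))\Big(1-\frac rc\Big)\min\{c,w\}.\tag{3}$$

The root satisfies

$$\frac nm\,e^{-c\gamma/n-1}\le w\le\frac nm\,e^{-c\gamma/n}.\tag{4}$$

Below chance level, standard meta-testing therefore needs asymptotically at least $e^{c\gamma/n}$ times as many examples to offer the same guarantee. When $n=o(m)$, any fixed factor is available with a budget $\gamma=o(m)$.

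For a numerical example, take two labels, $r=0$ and $m=2n$. Without adaptation, the worst-case error of the best hyper-prior tends to $1/2$. With $\gamma=2m$ it tends to $(1-\sqrt{1-e^{-2}})/2\approx0.035$.

### 3.2 A MEMORIZATION BOUND FOR GIBBS POSTERIORS

Friedman & Meir (2023) control the base learner through its differential privacy, with parameter $2\beta/m$. We optimize over $\beta$, so we need a restriction that holds at every temperature.

**Theorem 3.2.** (Memorization bound) Fix a task $\mathcal D$, a prior $P$ and $\beta\ge0$. For each $h$, let $E(h)\subseteq\mathcal Z$ be any set containing all examples on which $h$ errs. Draw $S=(z_1,\dots,z_m)\sim\mathcal D^m$ and $h\sim Q^\beta(P,S)$. For all $n\ge1$ and $v\in[0,1]$,

$$\Pr\big[\,\#\{i:z_i\in E(h)\}\ge n\ \text{ and }\ \mathcal D(E(h))\le v\,\big]\le\Pr[\mathrm{Bin}(m,v)\ge n].\tag{5}$$

A fixed set of mass $v$ attains (5). The point is that $E(h)$ can do no better, although it depends on the sample. Suppose, for instance, that an observer inspects $h$ and names a set of negligible mass in an attempt to recover the training data. If $h$ has test error $v$, then (5) limits the observer to about $mv$ training examples.

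The closest earlier result we know is that of Campi & Garatti (2023). Under structural assumptions on a compression function, they show that retaining $n$ of $m$ examples forces a probability of about $n/m$ that a new example changes the compression. Theorem 3.2 requires no compression structure and gives the exact binomial tail. Its proof, in Appendix A.2, adapts the linear-algebra method for skew set-pair inequalities (Frankl, 1982; Alon, 1985).

We combine it with an environment in which accuracy requires memorization, in the spirit of Brown et al. (2021).

**Proposition 3.3.** (A hard environment) For $1\le n\le m$ and $\delta>0$, there are an environment $\tau$ with $\kappa(\tau),R_n^*(\tau)\le\delta$ and sets $K(h)\subseteq\mathcal Z$ with the following property. Let any learner produce $h$ from $m'$ examples, where $0\le m'\le m$, and let $J$ count those examples that lie in $K(h)$. Then

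$$\mathbb E\,\mathcal D(K(h))\le\delta\;;\qquad\mathbb E\big[\,|\mathcal L(h,\mathcal D)-c|\,\mathbf 1\{J<n\}\big]\le\delta.\tag{6}$$

In this environment, standard meta-testing reaches error $v<\min\{c,n/m\}$ with probability at most about $e^{-m\,\mathrm{kl}(n/m\|v)}$. Adaptation can enlarge probabilities by at most about $e^{c\gamma}$, because every hyper-prior has training error at most about $c$. Balancing these quantities gives (2); see Appendix A.4.

### 3.3 HYPER-PRIORS THAT ATTAIN THE BOUND

Each prior in our construction has two parts. The *reader* reserves a random set of examples of mass $v$, called keys, and misclassifies them unless they occur in the sample. Fitting the sample reveals the sampled keys, which the reader passes to the Bayes rule. When $v<n/m$, only exponentially rare priors receive $n$ keys.

Adaptation should find those priors, but a cold reader has zero training error however few keys it receives. We therefore add a *decoy*, whose training error is nearly $c$ and whose marginal likelihood falls with each sampled key. The base learner follows the decoy until there are enough keys, and then switches to the reader. Priors with enough keys gain a factor of nearly $e^{c\gamma}$ in (1).

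To reach the exact constant, the switch must respond to the number of keys alone. Otherwise adaptation would find cheaper ways to trigger it. Appendix A.5 achieves this with random prior weights, which make one cold learner imitate different temperatures on different parts of $\mathcal X$.

### 3.4 ADAPTING BY THE MARGINAL LIKELIHOOD

Keeping the base learner's complexity term in the objective, as in Rothfuss et al. (2021), replaces the training error in (1) by

$$\hat{\mathcal L}(Q^\beta(P,S),S)+\tfrac1\beta D_{KL}(Q^\beta(P,S)\|P)=-\tfrac1\beta\log Z(P,S),\qquad Z(P,S)\triangleq\mathbb E_{h\sim P}\,e^{-\beta\hat{\mathcal L}(h,S)}.$$

For $\beta>0$, the resulting hyper-posterior is proportional to $\mathcal Q(dP)Z(P,S)^{\gamma/\beta}$.

**Proposition 3.4.** If $\gamma\le\beta$ and $\mathcal Q$ has finite support, this learner has the same output distribution, on every sample, as standard meta-testing with another data-free hyper-prior. Moreover, if Definition 3.1 is applied to this learner, then (3) holds with $w=n/m$ for every choice of $\gamma$.

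The proof, in Appendix A.6, uses the stable-law representation familiar from nested logit models (Cardell, 1997). Friedman & Meir (2023) remove the base learner's complexity term to obtain a potentially tighter bound. Theorem 3.1 and Proposition 3.4 show that removing it also lowers the worst-case error that can be achieved.

## 4 DISCUSSION AND FUTURE WORK

We have shown that meta-adaptation has a value that better meta-training cannot replace, and have computed that value in the worst case. The answer is the lower root of a kl equation, with the adaptation budget discounted by the chance error $c$.

The result concerns what hyper-priors can express. Our construction knows the environment and is not computationally efficient. It also uses a very large $\beta$, for which privacy-based certificates are uninformative. We do not claim that it explains the gains observed with neural networks.

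Two issues remain open. The first is the exchange rate outside our asymptotic regime, in particular for fixed $n$ or for repeating inputs. The second is the number of training tasks needed to learn a hyper-prior that benefits in this way.

## A APPENDIX

### A.1 ESTIMATES FOR THE ROOT

For $0<v\le n/m$ and $0<s<1$, put

$$I(v)\triangleq m\,\mathrm{kl}(n/m\|v),\qquad g(s)\triangleq\log(1/s)-1+s>0,\qquad\bar w\triangleq\min\{c,w\}.$$

Integrating $-I'(t)=\frac{n-mt}{t(1-t)}\ge\frac nt-m$ over $[sv,v]$ and using $mv\le n$ gives

$$I(sv)\ge I(v)+n\,g(s).\tag{7}$$

Since $I(n/m)=0$, it follows that $I(w)\ge n\log\frac n{mw}-n$. The second term in the definition of $\mathrm{kl}(n/m\|w)$ is non-positive, so also $I(w)\le n\log\frac n{mw}$. As $I(w)=c\gamma$, this proves (4). In particular, $\bar w=\Theta(n/m)$ under the assumptions of Theorem 3.1.

### A.2 PROOF OF THE MEMORIZATION BOUND

*Proof of Theorem 3.2.* First let $\mathcal D$ be uniform on $N$ examples. Identify them with $[N]=\{1,\dots,N\}$, and intersect each $E(h)$ with $[N]$.

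We couple the posteriors of all samples by rejection sampling. Draw $h_1,h_2,\ldots\sim P$ and uniform $U_1,U_2,\ldots\in[0,1]$, all independently. Let $i(S)$ be the first index with $U_i\le e^{-\beta\hat{\mathcal L}(h_i,S)}$. Almost surely it is finite for all $S\in[N]^m$, and $h_{i(S)}\sim Q^\beta(P,S)$. It suffices to prove (5) with these draws fixed.

Write $E_S=E(h_{i(S)})$ and $J(S)=\#\{j:z_j\in E_S\}$. Let $d=\lfloor vN\rfloor$, and let $\mathcal F$ be the set of samples with $|E_S|\le d$ and $J(S)\ge n$. For $S\in\mathcal F$ define

$$f_S(t_1,\dots,t_m)=\prod_{j=1}^m\ \prod_{a\in C_j\setminus\{z_j\}}(t_j-a),\qquad C_j=\begin{cases}E_S,&z_j\in E_S,\\ [N],&z_j\notin E_S.\end{cases}$$

Then $f_S(S)\ne0$. Suppose that $f_S(S')\neq0$ for a sample $S'\ne S$. Then $S'$ is obtained from $S$ by replacing some examples in $E_S$ with examples outside $E_S$. The hypothesis $h_{i(S)}$ is correct on the replacements, so its empirical error does not increase, and $i(S')\le i(S)$. If these indices are equal, then $J(S')<J(S)$.

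Order $\mathcal F$ lexicographically by $(i(S),J(S))$, breaking ties arbitrarily. The matrix $(f_S(S'))_{S,S'\in\mathcal F}$ is triangular with nonzero diagonal, so the polynomials $f_S$ are linearly independent.

Every monomial of $f_S$ has all exponents in $\{0,\dots,N-1\}$, and at least $n$ exponents smaller than $d$. Counting such monomials gives

$$|\mathcal F|\le N^m\Pr[\mathrm{Bin}(m,d/N)\ge n]\le N^m\Pr[\mathrm{Bin}(m,v)\ge n].$$

This proves the uniform case. A task with rational probabilities reduces to it by splitting examples into copies. For a general task and $v<1$, apply the result with $v'>v$ to rational approximations of $\mathcal D$, pass to the limit, and let $v'\downarrow v$. The case $v=1$ is immediate. □

### A.3 CONSTRUCTION OF THE HARD ENVIRONMENT

*Proof of Proposition 3.3.* We will choose an integer $M>n$, then $\eta>0$, and then a set $\mathcal U$ of at least $M^2$ identifiers. An input is a pair $(u,f)$, where $u\in\mathcal U$ and $f$ assigns a label to each $n$-subset of $\mathcal U$.

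A task is indexed by a uniformly random sequence $u_1,\dots,u_M$ of distinct identifiers. Let $\mathcal B_l$ be the family of $n$-subsets of $\{u_j:j\ne l\}$, of size $\rho=\binom{M-1}n$. To draw an example, choose $l\in[M]$ and $y\in\mathcal Y$ uniformly, choose $f$ uniformly subject to $f\equiv y$ on $\mathcal B_l$, and output $((u_l,f),y)$.

Clearly $\kappa(\tau)\le1/M$. A learner can evaluate the test input's $f$ at the set of its $n$ training identifiers. This is correct whenever all $n+1$ identifiers are distinct, so $R_n^*(\tau)\le\binom{n+1}2/M$.

**Each hypothesis uses few identifiers.** Fix $h,u,y$ and let $f$ be uniform. Call a family $\mathcal B$ of $\rho$ different $n$-subsets *influential* if

$$\big|\Pr[h(u,f)=y\mid f\equiv y\text{ on }\mathcal B]-\Pr[h(u,f)=y]\big|>\delta/2.$$

The conditioning events have probability $k^{-\rho}$. For disjoint families they are independent, so their standardized indicators are orthonormal. For an influential family, the inner product of this indicator with $\mathbf 1\{h(u,f)=y\}$ exceeds $k^{-\rho/2}\delta/2$ in absolute value. By Bessel's inequality, at most $4k^\rho/\delta^2$ influential families can be pairwise disjoint.

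For each $y$ take a maximal pairwise disjoint collection, and let $\Lambda(h,u)$ consist of all identifiers occurring in these collections. Then

$$|\Lambda(h,u)|\le\Lambda_0\triangleq4n\rho k^{\rho+1}/\delta^2,$$

which does not depend on $|\mathcal U|$. By maximality, every influential family has a member contained in $\Lambda(h,u)$.

Let $\mathcal L_l(h)$ be the error of $h$ conditional on the index $l$. Since $\sum_y\Pr[h(u,f)=y]=1$, we have $|\mathcal L_l(h)-c|\le\delta/2$ unless $\Lambda(h,u_l)$ contains $n$ of the identifiers $u_j$ with $j\ne l$.

Call an identifier *popular* for $h$ if it belongs to $\Lambda(h,u)$ for at least a fraction $\eta$ of all $u\in\mathcal U$. At most $\Lambda_0/\eta$ identifiers are popular. Let $K(h)$ be the set of examples whose identifier is popular.

**Useful identifiers come from the sample.** Run the learner and draw an independent test index $l$. Let $\mathcal E$ be the event that one of the following holds:

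1. The index $l$ occurred in the sample.
2. It did not, and $u_l$ is popular.
3. It did not, and $\Lambda(h,u_l)$ contains an unpopular sampled identifier, or some $u_j$ with $j\ne l$ an unsampled index.

The first case has probability at most $m/M$. For the others, consider a reference experiment in which the $u_j$ are independent and uniform and the sampled tables $f$ are unconstrained. The $u_j$ are distinct with probability at least $1/2$, so the true experiment has density at most $2k^{m\rho}$ with respect to this one. In the reference experiment, the identifiers at unsampled indices remain independent and uniform given the indices, the sample and $h$. Hence

$$\Pr[\mathcal E]\le\frac mM+2k^{m\rho}\Big(\frac{\Lambda_0}{\eta|\mathcal U|}+m\eta+\frac{M\Lambda_0}{|\mathcal U|}\Big).$$

Choose $M$, $\eta$ and $|\mathcal U|$, in this order, so that $\Pr[\mathcal E]\le\delta/2$ and $\binom{n+1}2/M\le\delta$.

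Outside $\mathcal E$, the identifier $u_l$ is not popular, which gives the first part of (6). Also outside $\mathcal E$, the inequality $|\mathcal L_l(h)-c|>\delta/2$ forces $n$ sampled identifiers to be popular, so $J\ge n$. Since $\mathcal L(h,\mathcal D)$ is the average of $\mathcal L_l(h)$ over $l$, the second part follows. □

### A.4 PROOF OF THE LOWER BOUND IN THEOREM 3.1

*Proof.* Use the environment of Proposition 3.3, and fix any $\mathcal Q$, $\beta$ and $v<c$. Let $\Pr_0$ and $\Pr_\gamma$ refer to standard meta-testing and meta-adaptation, respectively.

Apply Theorem 3.2 to each task and prior, with $E(h)$ the union of $K(h)$ and the error set of $h$. Together with (6) and Markov's inequality, this gives

$$\Pr\nolimits_0[\mathcal L(h,\mathcal D)\le v]\le\Pr[\mathrm{Bin}(m,v+\sqrt\delta)\ge n]+\sqrt\delta+\frac\delta{c-v}\tag{8}$$

for small $\delta$. The last two terms cover the events $\mathcal D(K(h))>\sqrt\delta$ and $\{J<n,\ \mathcal L(h,\mathcal D)\le v\}$.

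Let $\bar P=\mathbb E_{P\sim\mathcal Q}P$. The training error of $Q^\beta(P,S)$ is non-increasing in $\beta$, because its derivative is minus a variance. By Jensen's inequality, the normalizer of $\mathcal Q_S^\gamma$ is therefore at least $e^{-\gamma\hat{\mathcal L}(\bar P,S)}$, and

$$\frac{d\mathcal Q^\gamma_S}{d\mathcal Q}\le e^{\gamma\hat{\mathcal L}(\bar P,S)}.\tag{9}$$

Drawing from $\bar P$ uses no examples. Thus (6) with $m'=0$, and the variance bound for an empirical mean, give $\mathbb E|\hat{\mathcal L}(\bar P,S)-c|\le\delta+1/(2\sqrt m)$.

Split according to whether $\hat{\mathcal L}(\bar P,S)\le c+m^{-1/4}$. From (8) and (9),

$$\Pr\nolimits_\gamma[\mathcal L(h,\mathcal D)\le v]\le e^{c\gamma+\gamma m^{-1/4}}\Pr[\mathrm{Bin}(m,v)\ge n]+\tfrac12m^{-1/4}+o_\delta(1).$$

The last term vanishes as $\delta\downarrow0$ with $n,m,\gamma,v$ fixed, uniformly over $\mathcal Q$ and $\beta$.

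Fix $s\in(0,1)$ and take $v=s\bar w$. By Lemma 2.1 and (7), the first term is at most $\exp(\gamma m^{-1/4}-ng(s))$, which tends to zero. After letting $\delta\downarrow0$, the transfer error is thus at least $(1-o(1))s\bar w$. Letting $s\uparrow1$ proves the case $r=0$.

For $r>0$, modify the environment so that with probability $r/c$ the task is uniform on $\mathcal Z$. Every hypothesis has error $c$ on that task. The new environment has $\kappa\le\delta$ and $R_n^*\le r+\delta$. Any learner's error on it equals $r$ plus $1-r/c$ times its error on the original environment. □

### A.5 PROOF OF THE UPPER BOUND IN THEOREM 3.1

*Proof.* Fix $s\in(0,1)$ and an environment with $\kappa(\tau)\le\delta$ and $R_n^*(\tau)\le r+\delta$. We show that for some $v\le\min\{c,\bar w/s^2\}$,

$$R_{m,\gamma}(\tau)\le v+\Big(1-\frac vc\Big)(r+\delta)+\binom{m+1}2\delta+o(n/m),\tag{10}$$

where the last term is uniform over environments. Since $\bar w=\Theta(n/m)$, letting $\delta\downarrow0$, then $m\to\infty$, and then $s\uparrow1$ completes the proof.

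The third term of (10) pays for repeated inputs. From now on, the $m$ training inputs and the test input are distinct.

**Step 1: the reader.** Put each input in a set $\mathcal X_1$ with probability $v/c$, and give each input a uniform default label $\phi(x)$, all independently. An example $(x,y)$ is a *key* if $x\in\mathcal X_1$ and $y\ne\phi(x)$. Let $T_S$ be the set of keys in $S$. For fixed $S$, its size $B$ has distribution $\mathrm{Bin}(m,v)$.

Given small $\eta,\zeta>0$, the prior $P^{\rm read}$ generates $h$ as follows.

- Independently for each $x\in\mathcal X_1$, every non-default label has probability $\eta$, and $\phi(x)$ has the remaining probability. Let $T(h)$ be the set of keys that $h$ classifies correctly.
- Independently for each $x\notin\mathcal X_1$, the label is the Bayes prediction $A(T(h))(x)$ with probability $1-\zeta$, and is uniform otherwise.

Fitting $S$ requires $T(h)\supseteq T_S$. For fixed $\zeta$, the probability of fitting with $T(h)=T_S$ is of order $\eta^B$, while strict inclusion has probability $O(\eta^{B+1})$.

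We always take the limits $\beta\to\infty$, then $\eta\to0$, then $\zeta\to0$. In this limit, the reader predicts $\phi(x)$ at a new input in $\mathcal X_1$, and $A(T_S)(x)$ at any other new input. The normalizer of the hyper-posterior is at least $e^{-\gamma}$, so bounded convergence applies, and limiting transfer errors are upper bounds on $R_{m,\gamma}(\tau)$.

Suppose that the positions of the keys form a set of size at least $n$ chosen independently of the task and the examples. Suppose also that the test input's membership in $\mathcal X_1$ and its default label keep their original independent law. Then the reader's error is at most

$$\frac vc\cdot c+\Big(1-\frac vc\Big)R_n^*(\tau).\tag{11}$$

**Step 2: the case $w/s>\min\{c,n/m\}$.** Take $v=\min\{c,n/(sm)\}\le\bar w/s^2$, and let the hyper-prior be the law of $P^{\rm read}$. All limiting training errors are zero, so adaptation has no effect. If $v=c$, the error is $c$. Otherwise $B$ has mean $n/s$, so Chernoff's bound gives $\Pr[B<n]=e^{-\Omega(n)}=o(n/m)$, and (11) gives (10).

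In the remaining case, take $v=w/s\le\min\{c,n/m\}$. By (7),

$$I(v)\le c\gamma-ng(s).\tag{12}$$

**Step 3: the decoy.** Fix a small $\epsilon>0$. Below, the constants in $O(\epsilon n)$ depend only on $k$, $\alpha$ and the bound on $\gamma/n$, and $m$ is sufficiently large given $\epsilon$.

Set $\sigma=\epsilon$ if $\alpha>0$, and $\sigma=1$ if $\alpha=0$. Draw a uniform labeling $\psi\in\mathcal Y^{\mathcal X}$, to be shared by all priors. We bound the error on average over $\psi$, so that some fixed $\psi$ satisfies the bound. For a small $\Delta\in(0,\epsilon]$, define

$$a_0(x,y)=(1-\sigma)\mathbf 1\{y\ne\psi(x)\}+\sigma c,\qquad a(x,y)=a_0(x,y)-2\Delta+\Delta\mathbf 1\{(x,y)\text{ is a key}\}.$$

We have $0<a_0<1$ and $\sum_y(1-a_0(x,y))=1$. Take $\Delta$ small enough that $0<a<1$.

We claim that, for small enough $\Delta$, each $x$ has a $\lambda_x\in(0,\epsilon)$ for which

$$q_x(y)=\frac{e^{-\lambda_xa(x,y)}-e^{-\lambda_x}}{1-e^{-\lambda_x}}\tag{13}$$

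is a probability vector. The entries are positive. As $\lambda_x\to0$, their sum tends to $\sum_y(1-a(x,y))>1$. At $\lambda_x=\epsilon$ and $\Delta=0$, strict convexity of the exponential makes the sum smaller than one, and this persists for small $\Delta$. The intermediate value theorem proves the claim.

Divide the inputs into three groups $G_1,G_2,G_3$: those outside $\mathcal X_1$, those inside with $\phi(x)=\psi(x)$, and the rest. Within a group, the vectors $a(x,\cdot)$ agree up to permutation. We can therefore use one value $\lambda_j$ for each group. The numbers $\Delta,\lambda_1,\lambda_2,\lambda_3$ depend only on $k,\epsilon,\sigma$.

For each labeling $f$ of each $G_j$, draw an independent standard exponential variable $\mathsf E_{j,f}$. An empty group has a single empty labeling. Define

$$\mathrm{pen}(h)=\sum_{j=1}^3\frac1{\lambda_j}\log\frac{\mathsf E_{j,h|_{G_j}}}{\prod_{x\in G_j}q_x(h(x))},\qquad F=\min_h\big[m\hat{\mathcal L}(h,S)+\mathrm{pen}(h)\big].$$

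The minimization separates over the groups. On $G_j$ it is an exponential race in which $f$ has rate $\prod_xq_x(f(x))$, multiplied by $e^{-\lambda_j}$ for each training error. By (13),

$$q_x(y)+(1-q_x(y))e^{-\lambda_x}=e^{-\lambda_xa(x,y)},$$

so the total rate is $\exp(-\lambda_j\sum_{i:x_i\in G_j}a(z_i))$. Lemma 2.2 now gives

$$F=A_S-2\Delta m+\Delta B+\xi,\qquad A_S\triangleq\sum_{i=1}^ma_0(z_i),\qquad\xi=\sum_{j=1}^3\frac{\log\mathsf E_j}{\lambda_j}.\tag{14}$$

Conditionally on $S,\psi,\mathcal X_1,\phi$, the $\mathsf E_j$ are independent standard exponentials. Under the same conditioning, the minimizer $h^\circ$ errs on the training examples independently. Its error probability on $z=(x,y)$ is

$$\frac{e^{\lambda_xa(z)}-1}{e^{\lambda_x}-1}\ge a(z)e^{-\lambda_x}\ge a_0(z)-3\epsilon.\tag{15}$$

**Step 4: the hyper-prior.** Let $\theta=cm-2\Delta m+\Delta(1+\epsilon/2)n$. For a seed $\omega=(\mathcal X_1,\phi,(\mathsf E_{j,f}))$, put

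$$P_\omega(h)\propto P^{\rm read}(h)+\exp\Big(-\frac\beta m\big(\mathrm{pen}(h)-\theta\big)\Big).$$

Let $\mathcal Q$ be the law of $P_\omega$, which does not depend on the sample.

Call the seed *open* if $F>\theta$, and *closed* if $F<\theta$. Equality has probability zero. As $\beta\to\infty$, the Gibbs posterior of an open seed tends to $P^{\rm read}$ conditioned on fitting $S$, and its weight in (1) tends to one. The posterior of a closed seed concentrates on $h^\circ$, and its weight tends to $e^{-\gamma\hat{\mathcal L}(h^\circ,S)}$. By (14), the seed is open exactly when

$$(A_S-cm)+\Delta\big(B-(1+\epsilon/2)n\big)+\xi>0.\tag{16}$$

**Step 5: adaptation selects open seeds with enough keys.** Assume that

$$|A_S-cm|\le\Delta\epsilon n/4.\tag{17}$$

If $\alpha=0$, then $A_S=cm$ identically. If $\alpha>0$, Hoeffding's inequality over $\psi$ shows that (17) fails with probability $e^{-\Omega(m)}$. We compare three contributions to the normalizer of the hyper-posterior.

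*Open seeds with $B\ge n$.* Let $n'=\lceil(1+\epsilon)n\rceil$. By (16), the conditions $B\ge n'$ and $\xi\ge0$ suffice, and $\Pr[\xi\ge0]\ge e^{-3}$. For small $\epsilon$, the ratio $n'/m$ stays away from one, and $v=\Theta(n/m)$ by (4). Hence the derivative $\log\frac{t(1-v)}{v(1-t)}$ of $t\mapsto\mathrm{kl}(t\|v)$ is bounded on $[n/m,n'/m]$. Lemma 2.1, (12) and $\log m=o(n)$ show that these seeds contribute at least

$$\exp\big(-c\gamma+ng(s)-O(\epsilon n)\big).\tag{18}$$

*Open seeds with $B<n$.* These require $\xi>\Delta\epsilon n/4$. They contribute at most $\sum_j\exp(-e^{\lambda_j\Delta\epsilon n/12})$, which is doubly exponentially small in $n$.

*Closed seeds.* These contribute at most $\mathbb E\,e^{-\gamma\hat{\mathcal L}(h^\circ,S)}$. Let $t=\gamma/m$, which is bounded. If $\alpha=0$, then $t\to0$ and $a_0=c$, so (15) bounds the expectation by $\exp(-m(c-3\epsilon)(1-e^{-t}))$. If $\alpha>0$, then (17) shows that $cm+O(\epsilon n)$ examples disagree with $\psi$. By (15), $h^\circ$ errs on each of them with probability at least $1-4\epsilon$, so each contributes a factor of at most

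$$e^{-t}+4\epsilon(1-e^{-t})\le\exp\big(-t+4\epsilon(e^t-1)\big).$$

The other factors are at most one, and $m(e^t-1)=O(n)$. In both cases, the closed seeds contribute at most

$$\exp\big(-c\gamma+O(\epsilon n)\big).\tag{19}$$

Choose $\epsilon$ small compared with $g(s)$. By (18) and (19), the limiting hyper-posterior gives mass $1-e^{-\Omega(n)}=1-o(n/m)$ to open seeds with $B\ge n$.

**Step 6: the selection does not bias the reader.** All these seeds have weight one. Conditioned on them, the hyper-posterior is therefore the original seed law conditioned on (16) and $B\ge n$.

The law of $\xi$ does not depend on $(S,\psi,\mathcal X_1,\phi)$. This conditioning thus leaves the test input's membership and default label unchanged. It also makes the law of the key positions depend on $(S,\psi)$ only through $A_S$. Since $\psi$ is uniform, $A_S$ has the same law for every task and every sample with distinct inputs, and (17) depends only on $A_S$.

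After averaging over $\psi$, the key positions are consequently independent of the task and the examples. We can apply (11). Adding the probabilities of the discarded events gives (10). □

### A.6 PROOF FOR MARGINAL-LIKELIHOOD WEIGHTS

*Proof of Proposition 3.4.* Let $\mathcal Q=\sum_ip_i\delta_{P_i}$ with all $p_i>0$. Write $Z_i=Z(P_i,S)$ and $\nu=\gamma/\beta\le1$. The case $\nu=0$ is immediate. For $\nu=1$, use the single prior $\sum_ip_iP_i$.

For $0<\nu<1$, take independent positive stable variables $V_i$ with $\mathbb E\,e^{-tV_i}=e^{-p_it^\nu}$. Let the new hyper-prior be the law of $\sum_iV_iP_i/\sum_iV_i$. The Gibbs posterior of this random prior mixes the $Q^\beta(P_i,S)$ with weights $V_iZ_i/\sum_jV_jZ_j$. Using $1/b=\int_0^\infty e^{-tb}dt$,

$$\mathbb E\frac{V_iZ_i}{\sum_jV_jZ_j}=\int_0^\infty\nu p_iZ_i^\nu t^{\nu-1}e^{-t^\nu\sum_jp_jZ_j^\nu}\,dt=\frac{p_iZ_i^\nu}{\sum_jp_jZ_j^\nu}.$$

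These are the marginal-likelihood weights, which proves the first claim.

The space of priors is a compact simplex. On it, $Z(P,S)$ is positive and continuous, and $Q^\beta(P,S)$ is continuous. Finitely supported hyper-priors therefore approximate the transfer error of any hyper-prior. It follows that the error is at least $R_{m,0}(\tau)$ whenever $\gamma\le\beta$.

If $\beta<\gamma$, then $Z^{\gamma/\beta}\in[e^{-\gamma},1]$, and the output has density at most $e^{\gamma+\beta}\le e^{2\gamma}$ with respect to $\bar P$. By (6) with $m'=0$, its error on the environments of Appendix A.4 is at least $c-e^{2\gamma}\delta$. Letting $\delta\downarrow0$, the two cases give the lower bound in (3) with $w=n/m$.

Conversely, the error of standard meta-testing is linear in the hyper-prior, so point masses approach $R_{m,0}(\tau)$. Reweighting leaves a point mass unchanged. The matching upper bound now follows from Theorem 3.1 with $\gamma=0$. □
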